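\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{scheme}{Scheme}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Universal Joint Source--Channel Coding with Short Blocks via Self-Similar Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-mean unit-power source is sent over an infinite-bandwidth Gaussian channel whose noise density $N/2$ is unknown to the transmitter. The distortion must not exceed $1/(1+(\tE/N)^L)$, for given $\tE>0$ and $L>1$. We construct a single-layer analog scheme that meets this profile with equality for every $N>0$, every blocklength $k$ and every such source, under an average energy constraint. For $L=2$ and a Gaussian source it needs energy less than $1.238\tE$ at $k=1$, where Lev and Khina obtained $1.961\tE$ with $k\to\infty$. For $k\ge7$ it also improves on the infinite-blocklength bound of Baniasadi and Tuncel, which is $1.16\tE$ in this normalization. For every $L$ the energy guarantee tends to $L\tE/2$ as $k\to\infty$, and this constant is optimal among modulators that are oblivious of the source distribution.
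\end{abstract}

\section{Introduction}
\label{s:intro}

A battery-operated sensor often does not know the quality of the link to its listeners. It may also be unable to wait until many measurements have accumulated. Such a sensor needs a code that uses little energy, works at every noise level, and has a short block.

The standard model is the transmission of $k$ source samples over an additive white Gaussian noise (AWGN) channel with unlimited bandwidth, two-sided noise density $N/2$, and energy $E$ per sample. If $N$ is known and $k\to\infty$, the least mean square error for a standard Gaussian source is $e^{-2E/N}$. If $N$ is unknown to the transmitter, one prescribes a profile and asks for the least energy that meets it. We treat the polynomial profiles
\begin{equation}
\label{eq:profile}
D\le\cF(N)\triangleq\frac{1}{1+(\tE/N)^L}\qquad\forall N>0,
\end{equation}
with order $L>1$ and design parameter $\tE>0$.

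K\"oken and Tuncel \cite{KT} posed this problem and showed that finite energy suffices for the quadratic profile, $L=2$. Baniasadi and Tuncel \cite{BT} (see also \cite{BKT}) combined Wyner--Ziv layers with uncoded quantization errors, and bounded the minimum energy for a Gaussian source and $k\to\infty$ by\footnote{In \cite{BT} the noise variance per real dimension is $N$, the profile is $1/(1+a/N^2)$, and the bounds are $0.9057\sqrt a$ and $2.3203\sqrt a$. With variance $N/2$ one has $\sqrt a=\tE/2$. The arXiv version of \cite{LK} quotes these bounds without the factor $1/2$, but derives its own for variance $N/2$. We therefore compare with both works.}
\begin{equation}
\label{eq:BT}
0.452\,\tE\le E_{\min}\le1.1602\,\tE .
\end{equation}

Lev and Khina \cite{LK} used layers of modulo-lattice modulation, following Reznic, Feder and Zamir \cite{RFZ}. For a Gaussian source, any $N_{\min}>0$ and large enough $k$, they met the profile for $N>N_{\min}$ with any energy above $\delta_{\rm lin}(L)\tE$, for an explicit function $\delta_{\rm lin}$ \cite[Th.~V.1]{LK}. For $L=2$, a final layer of pulse position modulation (PPM) reduced the requirement to \cite[Th.~V.2]{LK}
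\begin{equation}
\label{eq:LK}
E>1.961\,\tE .
\end{equation}
They studied $k=1$ by simulation and asked for analytic guarantees in that case.

Short blocks have been analyzed in neighboring settings. Sevin\c{c} and Tuncel \cite{ST} and Lev and Khina \cite{LKppm} treat a scalar source at a known noise level. Taherzadeh and Khandani \cite{TK} and Maddah-Ali and Mohajer \cite{MM} construct robust scalar codes for finite bandwidth, with the decay rate of the distortion as the criterion.

In this work, we replace the layers by one modulation under which the squared distance between two waveforms is a fixed power of the distance between the source vectors. A change in the noise level then only rescales the estimation error, so that \eqref{eq:profile} holds with equality for all $N>0$. Under an average energy constraint, we prove the following.
\begin{itemize}
\item For $L=2$ and $k=1$, the energy is below $1.238\tE$ for a Gaussian source, and below $1.266\tE$ for any zero-mean unit-power source. Thus \eqref{eq:LK} is improved without block coding, without $N_{\min}$ and without Gaussianity.
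\item For $L=2$ and every $k$, the energy is at most $\tE\sqrt{1+49/(16k)}$. The upper bound in \eqref{eq:BT} is improved for $k\ge9$, and for $k\ge7$ if the source is Gaussian.
\item For every $L>1$, the energy guarantee tends to $L\tE/2<\delta_{\rm lin}(L)\tE$ as $k\to\infty$. No source-oblivious modulator (Def.~\ref{def:obl}) has a constant below $L/2$, at any blocklength.
\end{itemize}
For a Gaussian source and large $k$, we also reach the constant $L/2$ under a peak energy constraint. We do not determine the minimum energy of codes that are tailored to one source.

The embedding we use is due to Schoenberg \cite{Sch}, and the estimator to Pitman \cite{Pit}. The resulting likelihood was found by Ibragimov and Khas'minskii \cite{IK75,IK} as a low-noise limit for non-smooth signals; the same effect explains the quadratic decay of rectangular PPM that is used in \cite{LK}. Here this likelihood is exact at every noise level. Its estimation variance has been studied in one dimension \cite{RS,NKL}, and our constant for $k=1$ rests on the evaluation by Rubin and Song \cite{RS}. Our main technical contribution is a bound on this variance in dimension $k$ with the exact leading constant.

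Sec.~\ref{s:problem} states the problem, and Secs.~\ref{s:fbm} and \ref{s:tools} collect known results. Sec.~\ref{s:main} presents the scheme and the theorems, and Sec.~\ref{s:num} evaluates them. Secs.~\ref{s:sum} and \ref{s:future} contain a discussion and open questions. The proofs are in the appendices.

\subsection{Notation}
The norm and inner product of $\R^k$ are $|u|$ and $u\cdot v$. The space of finite-energy waveforms on the transmission interval is $\cH$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Logarithms are natural, and $\zeta$ is the Riemann zeta function. Throughout, $\alpha\triangleq2/L\in(0,2)$.

\section{Problem Statement}
\label{s:problem}

\textit{Source.} A random vector $x\in\R^k$ with $\Ex x=0$ and $\Ex|x|^2=k$. Its distribution is otherwise arbitrary. The \emph{Gaussian source} has i.i.d.\ standard Gaussian entries.

\textit{Transmitter.} Sends a waveform $s_x\in\cH$, which may not depend on $N$, subject to
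\begin{equation}
\label{eq:avg}
\Ex\|s_x\|^2\le kE .
\end{equation}
This \emph{average} constraint is the one in \cite{BT}, and the one that the linear layers of \cite{LK} satisfy. The problem statement of \cite{LK} imposes the \emph{peak} constraint, $\|s_x\|^2\le kE$ for all $x$, which we treat in Cor.~\ref{cor:peak}.

\textit{Channel.} Outputs $r=s_x+\sqrt{N/2}\,w$. Here $w$ is standard white Gaussian noise, independent of $x$; that is, $(w,\varphi)\sim\mathcal N(0,\|\varphi\|^2)$ for $\varphi\in\cH$.

\textit{Receiver.} Knows $N$ and forms an estimate $\hat x$ from $r$.

\textit{Distortion.} $D\triangleq\frac1k\Ex|x-\hat x|^2$, which must satisfy \eqref{eq:profile}.

\textit{Regime.} The bandwidth is unlimited. Every separable Hilbert space embeds isometrically in $\cH$, so signals may be described in any such space.

\section{Background: Pitman Estimation in a Fractional Brownian Field}
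\label{s:fbm}

\begin{thm}[Schoenberg \cite{Sch}]
For $\alpha\in(0,2)$ there is a map $g:\R^k\to\cH$ with $g(0)=0$ and
\begin{equation}
\label{eq:g}
\|g(u)-g(v)\|^2=|u-v|^\alpha\qquad\forall u,v\in\R^k .
\end{equation}
\end{thm}

One may take for $g(u)$ a constant multiple of the function $\omega\mapsto(e^{i\omega\cdot u}-1)|\omega|^{-(k+\alpha)/2}$ on $\R^k$.

The field $W(u)\triangleq(w,g(u))$ is the fractional Brownian field of index $\alpha/2$; we use its continuous version. By \eqref{eq:g}, for all $v\in\R^k$ and $s\neq0$,
\begin{equation}
\label{eq:ss}
\{W(v+su)-W(v)\}_u\overset{d}{=}\{|s|^{\alpha/2}W(u)\}_u .
\end{equation}
Define
\begin{equation}
\label{eq:mu}
Z(u)\triangleq e^{W(u)-|u|^\alpha/2},\qquad
\mu(u)\triangleq\frac{Z(u)}{\int Z(v)\,dv},\qquad
\xi\triangleq\int u\,\mu(u)\,du .
\end{equation}
Thus $\mu$ is a random probability density on $\R^k$, and its mean $\xi$ is the error of the Pitman estimator. All moments of $\xi$ are finite (Lem.~\ref{lem:mom}), and $\Ex\xi=0$ by \eqref{eq:ss} with $s=-1$.

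\begin{thm}[Rubin and Song \cite{RS}]
\label{thm:RS}
For $k=1$ and $\alpha=1$, where $W$ is a standard two-sided Brownian motion, $\Ex\xi^2=16\zeta(3)$.
\end{thm}

\section{Background: Gaussian Inequalities}
\label{s:tools}

\begin{thm}[Dudley; Borell--TIS; see \cite{AT}]
\label{thm:sup}
Let $X$ be a continuous centered Gaussian field on a compact set, with variances at most $1$. Let $n(\epsilon)$ be the covering number of this set in the metric $(\Ex(X_u-X_v)^2)^{1/2}$. Then $\Ex\sup X\le C\int_0^\infty\sqrt{\log n(\epsilon)}\,d\epsilon$ for an absolute constant $C$, and $\Pr(\sup X\ge\Ex\sup X+t)\le e^{-t^2/2}$ for $t>0$.
\end{thm}

\begin{thm}[Pisier \cite{Pis}]
\label{thm:pisier}
If $F$ is a differentiable functional of $w$, and $F$ and its gradient $\nabla F\in\cH$ are square integrable, then $\Ex|F-\Ex F|\le\sqrt{\pi/2}\;\Ex\|\nabla F\|$.
\end{thm}

\begin{thm}[Guo, Shamai and Verd\'u \cite{GSV}; Payar\'o and Palomar \cite{PP}]
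\label{thm:immse}
Let $X\in\R^n$ have finite moments of all orders, and let $Y_i=\sqrt{\lambda_i}X_i+z_i$, with $z_i$ i.i.d.\ standard Gaussian and independent of $X$. Then $I(X;Y)$ is concave and continuously differentiable in $\lambda\in[0,\infty)^n$. Its derivative in $\lambda_i$ is half the minimum mean square error (MMSE) of $X_i$ given $Y$.
\end{thm}

\section{Main Results}
\label{s:main}

The following scheme is deterministic and has a single layer.

\begin{scheme}[Self-similar modulation]
\label{sch}
Let $c\triangleq\frac{\tE}{2}\left(\frac1k\Ex|\xi|^2\right)^{1/L}$ and $\bar g\triangleq\Ex g(x)$.

\textit{\textbf{Transmitter:}} Sends $s_x=\sqrt c\,(g(x)-\bar g)$.

\textit{\textbf{Receiver:}}
\begin{itemize}
\item Computes the (continuous version of the) log-likelihood
\[
\Lambda(v)=\frac{2\sqrt c}{N}\big(r+\sqrt c\,\bar g,\;g(v)\big)-\frac cN|v|^\alpha,\qquad v\in\R^k .
\]
\item Forms the Pitman estimate $y=\int v\,e^{\Lambda(v)}dv\big/\int e^{\Lambda(v)}dv$.
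\item Outputs $\hat x=y/(1+(N/\tE)^L)$.
\end{itemize}
\end{scheme}

\begin{remark}[Pulse-width modulation]
For $k=1$ and $L=2$ one may take $g(x)(t)=1\{t<x\}-1\{t<0\}$, a rectangular pulse of width $|x|$. The transmitted waveform is then $\sqrt c\,[1\{t<x\}-\Pr(x>t)]$. An energy-preserving warping of the time axis fits it into a finite interval.
\end{remark}

\subsection{Polynomial Profiles}

With $x'$ an independent copy of $x$, define
\begin{equation}
\label{eq:delta}
\delta_k(L)\triangleq\frac{(2\Ex|\xi|^2)^{1/L}}{4k},\qquad
\gamma\triangleq\frac{\Ex|x-x'|^{2/L}}{(2k)^{1/L}} .
\end{equation}
The constant $\delta_k(L)$ does not depend on the source, and $\gamma\le1$ by Jensen's inequality. The next theorem is proved in App.~\ref{app:poly}.

\begin{thm}
\label{thm:poly}
Let $L>1$, $\tE>0$ and $k\ge1$. For every zero-mean unit-power source, Sch.~\ref{sch} attains $D=\cF(N)$ for all $N>0$, with average energy
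\begin{equation}
\label{eq:energy}
E=\gamma\,\delta_k(L)\,\tE\le\delta_k(L)\,\tE .
\end{equation}
Moreover, $L/2\le\delta_k(L)\le CL$ for an absolute constant $C$, and
\begin{equation}
\label{eq:limit}
\lim_{k\to\infty}\delta_k(L)=L/2 .
\end{equation}
\end{thm}

\begin{remark}[Comparison with linear layers]
After a change of variables, the constant of \cite[Th.~V.1]{LK} reads
\[
\delta_{\rm lin}(L)=\frac12\min_{p>0,\,q>1}\left\{p^{1-L}+p\,\frac{q^L-1+\sqrt{(q^L-1)^2+4q^{L+1}}}{2(q-1)}\right\}.
\]
The square root is at least $q^L+1$. Hence the fraction is at least $q^L/(q-1)\ge B\triangleq L^L/(L-1)^{L-1}$. Since $\min_p(p^{1-L}+Bp)=B$,
\[
\delta_{\rm lin}(L)\ge\frac L2\Big(1+\frac1{L-1}\Big)^{L-1}.
\]
So \eqref{eq:limit} is a strict improvement for every $L>1$, and by a factor of at least $2$ for $L\ge2$.
\end{remark}

For long blocks the same constant is reached under the peak constraint, as shown in App.~\ref{app:peak}.

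\begin{cor}
\label{cor:peak}
Let $L>1$ and $E>L\tE/2$. For the Gaussian source and all large enough $k$, there is a code with $\|s_x\|^2\le kE$ for all $x\in\R^k$ that satisfies \eqref{eq:profile} for all $N>0$.
\end{cor}

\subsection{The Quadratic Profile}

For $L=2$ we have explicit bounds at every blocklength. They are proved in App.~\ref{app:quad}.

\begin{thm}
\label{thm:quad}
We have $\delta_1(2)=\sqrt{2\zeta(3)}$ and, for every $k\ge1$,
\begin{equation}
\label{eq:quad}
1+\frac1{2k}\le\delta_k(2)^2\le1+\frac{49}{16k}.
\end{equation}
The average energy $E$ with which Sch.~\ref{sch} meets the quadratic profile for all $N>0$ satisfies the following.
\begin{enumerate}
\item For the Gaussian source, $E=2\sqrt{\zeta(3)/\pi}\,\tE<1.238\,\tE$ if $k=1$, and
\[
E\le\tE\sqrt{\frac{16k+49}{16k+8}}\qquad\forall k\ge1 .
\]
\item For every zero-mean unit-power source, $E\le2\sqrt{\zeta(3)/3}\,\tE<1.266\,\tE$ if $k=1$, and $E\le\tE\sqrt{1+49/(16k)}$ for all $k\ge1$.
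\end{enumerate}
\end{thm}

\subsection{Optimality Among Source-Oblivious Modulators}

The transmitter of Sch.~\ref{sch} uses the source distribution only to subtract a mean waveform. Its modulator $\sqrt c\,g$ delivers every $x$ with error power $(N/\tE)^L$; see \eqref{eq:additive} below. For a source of variance $\sigma^2$, this is a relative error of $(N/(\tE\sigma^{2/L}))^L$, so the design parameter becomes $\tE\sigma^{2/L}$. The next definition requires one ratio of energy to design parameter to hold for all sources.

\begin{defn}
\label{def:obl}
A map $f:\R^k\to\cH$ is a \emph{source-oblivious modulator} of order $L$ with constant $\delta$ if the following hold for some $\tE>0$.
\begin{itemize}
\item[(a)] For each $N>0$ there is a receiver whose output $y$, when $f(x)$ is sent, satisfies $\frac1k\Ex|y-x|^2\le(N/\tE)^L$ for every $x\in\R^k$.
\item[(b)] Every random vector $x$, of any mean and any finite variance $\sigma^2=\frac1k\Ex|x-\Ex x|^2$, satisfies $\frac1k\Ex\|f(x)-\Ex f(x)\|^2\le\delta\tE\sigma^{2/L}$.
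\end{itemize}
\end{defn}

\begin{thm}
\label{thm:conv}
Let $L>1$. Every source-oblivious modulator of order $L$, of any blocklength, has $\delta\ge L/2$. The modulator $\sqrt c\,g$ is source-oblivious with constant $\delta_k(L)$. Hence the infimum of $\delta$ over all blocklengths and all such modulators is exactly $L/2$.
\end{thm}

The proof is in App.~\ref{app:conv}.

\section{Numerical Comparison}
\label{s:num}

The table lists proved upper bounds on $E/\tE$ for the quadratic profile, all for noise density $N/2$. Our entries are for the average constraint and are rounded up.

\begin{center}
\begin{tabular}{lccc}
\hline
Scheme & $k$ & Gaussian source & Any unit-power source\\
\hline
Lattice layers, linear \cite{LK} & $\to\infty$ & $2.167$ & --\\
Lattice layers with PPM \cite{LK} & $\to\infty$ & $1.961$ & --\\
Wyner--Ziv layers \cite{BT} & $\to\infty$ & $1.1602$ & --\\
\hline
Sch.~\ref{sch} & $1$ & $1.238$ & $1.266$\\
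 & $7$ & $1.159$ & $1.199$\\
 & $9$ & $1.127$ & $1.158$\\
 & $64$ & $1.020$ & $1.024$\\
 & $\to\infty$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}

For a uniform scalar source, \cite{LK} simulates a two-layer scheme of total energy $1.246\tE$ over a finite range of noise levels. Our value for that source, $1.266\tE$, is slightly higher, but it is proved and holds for all $N>0$.

\section{Summary and Discussion}
\label{s:sum}

Self-similar modulation turns an AWGN channel of any noise level $N$ into an additive-noise channel of noise power $(N/\tE)^L$. The whole profile is thereby reduced to one number, the variance of a Pitman estimator. For the quadratic profile and a Gaussian source, one pulse per sample needs about $2$~dB less average energy than \eqref{eq:LK}, and seven samples suffice to improve on \eqref{eq:BT}. By \eqref{eq:quad}, $\delta_k(2)$ approaches its limit at the exact rate $1/k$.

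\section{Future Research}
\label{s:future}

Th.~\ref{thm:conv} does not apply to codes tailored to a single source. Our receiver uses only the first two moments of the source, so such codes can be expected to need less energy. It would be interesting to know whether one of them beats \eqref{eq:BT} at $k=1$.

We also leave open explicit versions of \eqref{eq:quad} for $L\ne2$, short-block constants under the peak constraint, and efficient evaluation of the $k$-dimensional integral at the receiver.

\appendices

\section{Properties of the Random Density $\mu$}
\label{app:mu}

For $t\in[1/2,2]$ and $|\theta|\le1$, let $\mu_{t,\theta}$ be the probability density proportional to $\exp(\sqrt t\,W(u)-t|u-\theta|^\alpha/2)$. By \eqref{eq:ss},
\begin{equation}
\label{eq:family}
\mu_{t,\theta}\text{ is distributed as the image of $\mu$ under }u\mapsto\theta+t^{-1/\alpha}u .
\end{equation}

\begin{lem}
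\label{lem:mom}
The variable $M\triangleq\sup_u|W(u)|/(1+|u|^{3\alpha/4})$ has finite moments of all orders. For each $p>0$ there is a constant $C=C(k,\alpha,p)$ such that $\int|u|^p\mu_{t,\theta}(u)\,du\le C(1+M)^{4p/\alpha}$ for all $t,\theta$ as above.
\end{lem}

\begin{IEEEproof}
The supremum of $|W|$ over $|u|^\alpha\le2^j$ is distributed as $2^{j/2}$ times its supremum over the unit ball. The latter has all moments by Th.~\ref{thm:sup}. The first claim follows from Minkowski's inequality, since $\sum_{j\ge0}2^{j/2-3j/4}<\infty$.

The exponent defining $\mu_{t,\theta}$ is at least $-C(1+M)$ on the unit ball. It is at most $-|u|^\alpha/32$ for $|u|\ge R\triangleq C'(1+M)^{4/\alpha}$, if $C'$ is large. The $p$th moment is therefore at most $R^p+Ce^{C(1+M)-R^\alpha/64}$, and the second term is bounded if $C'$ is large.
\end{IEEEproof}

Shifting $w$ by $\varphi\in\cH$ changes $M$ by at most $\|\varphi\|$. The derivatives that we take below, in $t$, $\theta$ or $w$, are averages under $\mu_{t,\theta}$ of functions that grow polynomially in the points and in $M$. Lem.~\ref{lem:mom} therefore justifies differentiation under the expectation, Gaussian integration by parts, and the use of Th.~\ref{thm:pisier}.

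Call a measurable function $\Gamma(\mu,u)$ \emph{invariant} if it is unchanged when $\mu$ and $u$ are translated together. The next lemma is the Nishimori identity \cite{Nis} for a flat prior. Its proof is the change of measure used by Dieker and Yakir \cite{DY}.

\begin{lem}
\label{lem:nish}
If $\Gamma\ge0$ is invariant, then $\Ex\,\Gamma(\mu,0)=\Ex\int\Gamma(\mu,u)\mu(u)\,du$.
\end{lem}

\begin{IEEEproof}
Fix $v\in\R^k$. Weighting the law of $w$ by $Z(v)$ shifts $w$ by $g(v)$. This shift turns $Z(u)$ into
\[
e^{W(u)+(g(u),g(v))-|u|^\alpha/2}\;\propto\;e^{W(u)-W(v)-|u-v|^\alpha/2}.
\]
By \eqref{eq:ss}, the weighted law of $\mu$ is thus the original law of $\mu(\cdot-v)$. Since $\mu(v)=Z(v)\mu(0)$,
\[
\Ex[\mu(v)\Gamma(\mu,v)]=\Ex[\mu(-v)\Gamma(\mu(\cdot-v),v)]=\Ex[\mu(-v)\Gamma(\mu,0)] .
\]
Now integrate over $v$.
\end{IEEEproof}

Let $u_0=0$. Given $w$, let $u_1,u_2,\ldots$ be independent samples from $\mu$. We write $\av{\cdot}$ for the average over the samples with $w$ fixed, and $\Ex$ for the average over everything. By Lem.~\ref{lem:nish}, \emph{in the expectation of an integrable expression that is unchanged when $\mu$ and all the $u_i$ are translated together, $u_0$ may be treated as one more independent sample from $\mu$.} We call this step \emph{resampling}.

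Put $m\triangleq\av{g(u_1)}$ and
\[
\rho_{ij}\triangleq|u_i-u_j|^\alpha,\qquad
b_{ij}\triangleq(g(u_i)-m,\,g(u_j)-m),\qquad
a_i\triangleq b_{ii},\qquad A\triangleq\av{a_1}.
\]
By \eqref{eq:g}, these quantities are determined by distances and their averages, so resampling applies to them. Put also
\[
\nu\triangleq\Ex(a_1-A)^2,\qquad\tau\triangleq\operatorname{Var}A,\qquad
d\triangleq\rho_{01}-\rho_{02},\qquad h\triangleq a_1-a_2 .
\]
We have $\rho_{ij}=a_i+a_j-2b_{ij}$, and for $i\ne j$ the average of $b_{ij}$ over either point is zero. Resampling therefore gives
\begin{gather}
\Ex\rho_{01}=2\Ex A,\qquad\Ex\rho_{01}^2=4\Ex A^2+2\nu+4\Ex b_{12}^2,\label{eq:anova1}\\
\Ex d^2=2\nu+8\Ex b_{12}^2,\qquad\Ex[dh]=\Ex h^2=2\nu .\label{eq:anova2}
\end{gather}
It also gives $\Ex|u_0-u_1|^2=2\Ex|u_1-\xi|^2=2\Ex|u_0-\xi|^2=2\Ex|\xi|^2$. As $\rho_{01}^L=|u_0-u_1|^2$,
\begin{equation}
\label{eq:deltarho}
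\delta_k(L)=\frac{(\Ex\rho_{01}^L)^{1/L}}{4k}.
\end{equation}

\begin{lem}
\label{lem:scale}
$\Ex A=kL$ and $\Ex b_{12}^2=kL$.
\end{lem}

\begin{IEEEproof}
For a deterministic function $G(u_1,\dots,u_n)$ of polynomial growth and $j\le n$, Gaussian integration by parts gives
\begin{equation}
\label{eq:ibp}
\Ex[G\,W(u_j)]=\Ex\Big[G\,\Big(g(u_j),\ \sum_{i=1}^n(g(u_i)-m)\Big)\Big].
\end{equation}
In particular, $\Ex W(u_1)=\Ex A$ and $\Ex[d\,(W(u_1)-W(u_2))]=\Ex[dh]$.

By \eqref{eq:ss}, $\Ex\log\int e^{\sqrt tW(u)-t|u|^\alpha/2}du$ equals a constant minus $\frac{kL}2\log t$. Differentiating at $t=1$,
\[
-\tfrac{kL}{2}=\tfrac12\Ex[W(u_1)-\rho_{01}]=-\tfrac12\Ex A .
\]
Next, $\Ex\int|u|^\alpha\mu_{t,0}(u)\,du=2kL/t$ by \eqref{eq:family}. Differentiating at $t=1$ and using \eqref{eq:anova2},
\[
-2kL=\tfrac14\Ex\big[d\,(W(u_1)-W(u_2)-d)\big]=\tfrac14\big(\Ex[dh]-\Ex d^2\big)=-2\Ex b_{12}^2 .
\]
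\end{IEEEproof}

\section{Proof of Th.~\ref{thm:poly}}
\label{app:poly}

\textit{Distortion.} Fix $x$ and let $\lambda=2c/N$. By \eqref{eq:g},
\[
\Lambda(v)-\Lambda(x)=\sqrt\lambda\,(W(v)-W(x))-\tfrac\lambda2|v-x|^\alpha .
\]
Substitute $v=x+\lambda^{-L/2}u$. By \eqref{eq:ss}, the right-hand side is then distributed as $\log Z(u)$, whatever $x$ is. Hence
\begin{equation}
\label{eq:additive}
y=x+z,\qquad z\overset d=\lambda^{-L/2}\xi,\qquad z\text{ independent of }x .
\end{equation}
The noise $z$ has zero mean and, by the choice of $c$, power $P\triangleq\frac1k\Ex|z|^2=(N/\tE)^L$. Thus $\hat x=y/(1+P)$ has distortion $P/(1+P)=\cF(N)$.

\textit{Energy.} By \eqref{eq:g} and \eqref{eq:delta},
\begin{equation}
\label{eq:encalc}
\Ex\|s_x\|^2=\tfrac c2\,\Ex|x-x'|^\alpha=\tfrac c2(2k)^{1/L}\gamma=k\gamma\,\delta_k(L)\tE .
\end{equation}

\textit{Bounds on $\delta_k(L)$.} By Lem.~\ref{lem:scale}, $\Ex\rho_{01}=2kL$. Jensen's inequality and \eqref{eq:deltarho} give $\delta_k(L)\ge L/2$.

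In the rest of the proof, $C$ denotes absolute constants. In the metric $|u-v|^{1/L}$, the unit ball has covering number at most $(3\epsilon^{-L})^k$ for $\epsilon<1$, and $1$ for $\epsilon\ge1$. By Th.~\ref{thm:sup}, $\Ex\sup_{|u|\le1}W(u)\le C\sqrt{kL}$, and for $s\ge CkL$,
\[
\Pr\Big(\sup_{|u|^\alpha\le2s}W(u)\ge s/2\Big)=\Pr\Big(\sup_{|u|\le1}W(u)\ge\sqrt{s/8}\Big)\le e^{-s/64}.
\]
Let $\Gamma(\mu,u)$ be the largest value of $|u-u^*|^\alpha$ over the maximizers $u^*$ of $\mu$, which form a nonempty compact set. Each maximizer has $Z(u^*)\ge Z(0)$, that is, $W(u^*)\ge|u^*|^\alpha/2$. Summing the last bound over $s=2^jt$, $j\ge0$, gives $\Pr(\Gamma(\mu,0)>t)\le Ce^{-t/64}$ for $t\ge CkL$. By Lem.~\ref{lem:nish}, $\Gamma(\mu,u_1)$ has the same law as $\Gamma(\mu,0)$. Also, $\rho_{01}\le2\Gamma(\mu,0)+2\Gamma(\mu,u_1)$. Therefore
\begin{equation}
\label{eq:ui}
(\Ex\rho_{01}^p)^{1/p}\le C(kL+p)\qquad\forall p\ge1 .
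\end{equation}
The choice $p=L$ yields $\delta_k(L)\le CL$.

\textit{The limit.} Let $K$ be the covariance operator of $g(u_1)$ under $\mu$, so that $\operatorname{tr}K^2=\av{b_{12}^2}$. The derivative of $m$ with respect to $w$ in the direction $\varphi$ is $K\varphi$. Hence $a_0=\|m\|^2$ has gradient $2Km=-2K(g(u_0)-m)$. The norm of this gradient is invariant, since $\|K(g(u_0)-m)\|^2=\av{b_{01}b_{12}b_{20}}$. By resampling and Lem.~\ref{lem:scale},
\[
\Ex\|Km\|=\Ex\|K(g(u_1)-m)\|\le\Ex(\operatorname{tr}K^3)^{1/2}\le\Ex(\operatorname{tr}K^2)^{3/4}\le(kL)^{3/4}.
\]
The variables $a_0$ and $a_1$ have the same law, with mean $kL$. Th.~\ref{thm:pisier} now gives
\[
\Ex|\rho_{01}-2kL|\le2\Ex|a_0-kL|+2\Ex|b_{01}|\le2\sqrt{2\pi}\,(kL)^{3/4}+2(kL)^{1/2}.
\]
So $\rho_{01}/(2kL)\to1$ in probability as $k\to\infty$. By \eqref{eq:ui} with $p=2L$, its $L$th moment also tends to $1$. Together with \eqref{eq:deltarho}, this proves \eqref{eq:limit}. \hfill\IEEEQED

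\section{Proof of Cor.~\ref{cor:peak}}
\label{app:peak}

Choose $\tE'>\tE$ and $\epsilon>0$ such that $\frac L2\tE'[2(1+\epsilon)^{1/L}-1]+2\epsilon<E$. We send three signals in disjoint time slots. The receiver uses one of them, according to $N$.

\textit{High noise.} Send $\sqrt\epsilon\operatorname{sign}(x_i)$ for each $i$, on orthonormal waveforms. Linear estimation gives $D=1-\frac2\pi\cdot\frac{\epsilon}{\epsilon+N/2}$. Since $1-\cF(N)\le(\tE/N)^L$ and $L>1$, the profile is met for all $N$ above some $N_2$ that does not depend on $k$.

\textit{Low noise.} For each $i$, send $\sqrt{c'}\,g'(\arctan x_i)$, where $g'$ is the map \eqref{eq:g} for blocklength $1$ and order $2L+2$. Take $c'>0$ so small that the energy never exceeds $\epsilon$. As in \eqref{eq:additive}, the receiver obtains $\arctan x_i+z_i$ with $\Ex z_i^2=O(N^{2L+2})$. It clips this value to $[-\arctan R,\arctan R]$, where $R=N^{-(L+1)/4}$, and applies the tangent. As $N\to0$,
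\[
D\le2(1+R^2)^2\,\Ex z_i^2+2\Ex\big[x_i^2\,1\{|x_i|>R\}\big]=O(N^{L+1}).
\]
So the profile is met for all $N$ below some $N_1>0$ that does not depend on $k$.

\textit{Intermediate noise.} Use Sch.~\ref{sch} with design parameter $\tE'$ and with $\bar g=\Ex g(x)$, but feed it $\tilde x=x\,1\{|x|^2\le(1+2\epsilon)k\}$. For every value of $\tilde x$, Jensen's inequality gives
\[
c\|g(\tilde x)-\bar g\|^2=c\Big[\Ex_{x'}|\tilde x-x'|^\alpha-\tfrac12\Ex|x-x'|^\alpha\Big]\le k\,\delta_k(L)\tE'\big[2(1+\epsilon)^{1/L}-\gamma\big].
\]
As $k\to\infty$, $\delta_k(L)\to L/2$, and $\gamma\to1$ by the law of large numbers and Fatou's lemma. The three signals together thus have energy at most $kE$ for large $k$.

By \eqref{eq:additive} and Minkowski's inequality,
\[
\sqrt D\le\big(1+(\tE'/N)^L\big)^{-1/2}+\big(\tfrac1k\Ex|x-\tilde x|^2\big)^{1/2}.
\]
On $[N_1,N_2]$, the first term is below $\sqrt{\cF(N)}$ by a fixed margin. The second term does not depend on $N$ and tends to zero with $k$. \hfill\IEEEQED

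\section{Proof of Th.~\ref{thm:quad}}
\label{app:quad}

Here $\alpha=1$, so $\rho_{ij}$ is the Euclidean distance. Lem.~\ref{lem:scale}, \eqref{eq:anova1} and \eqref{eq:anova2} give
\begin{equation}
\label{eq:second}
\Ex\rho_{01}=4k,\qquad\Ex A^2=4k^2+\tau,\qquad\Ex\rho_{01}^2=16k^2+8k+2\nu+4\tau,\qquad\Ex d^2=2\nu+16k .
\end{equation}
The lower bound in \eqref{eq:quad} follows from \eqref{eq:deltarho}. For the upper bound it suffices to prove
\begin{equation}
\label{eq:goal}
2\nu+4\tau\le41k .
\end{equation}
Let $e_i\triangleq(u_i-u_0)/\rho_{0i}$ and $\chi\triangleq1-e_1\cdot e_2\in[0,2]$. The idea is that two second moments weighted by $\chi$ can be computed exactly, and then compared with the unweighted ones.

\begin{lem}
\label{lem:ward}
$\Ex[\chi d^2]=24k-4\tau$ and $\Ex[\chi dh]=2\nu-2\tau$.
\end{lem}

\begin{IEEEproof}
Let $G(u_1,\dots,u_n)\in\R^k$ be one of the two functions chosen below. By \eqref{eq:family}, its expectation with samples from $\mu_{1,\theta}$ equals $\Ex G(u_1+\theta,\dots,u_n+\theta)$. Take the divergence in $\theta$ at $0$. Since the gradient of $-|u_i-\theta|/2$ at $\theta=0$ is $e_i/2$, we get
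\begin{equation}
\label{eq:ward}
\frac12\Ex\Big[G\cdot\sum_{i=1}^n(e_i-e_{n+1})\Big]=\Ex\Big[\operatorname{div}_\theta G(u_1+\theta,\dots,u_n+\theta)\big|_{\theta=0}\Big].
\end{equation}

First take $n=1$ and $G=|u_1|u_1$, whose divergence is $(k+1)|u_1|$. This gives $\Ex[\chi\rho_{01}^2]=8k(k+1)$. By the law of cosines, $2\chi\rho_{01}\rho_{02}=\rho_{12}^2-d^2$. Hence, by \eqref{eq:second},
\[
\Ex[\chi d^2]=2\Ex[\chi\rho_{01}^2]-\Ex\rho_{12}^2+\Ex d^2=24k-4\tau .
\]

Next take $n=3$ and $G=\rho_{23}u_1$, for which the divergence in \eqref{eq:ward} is $k\rho_{23}$. This gives
\begin{equation}
\label{eq:ward2}
\tfrac12\Ex\big[\rho_{23}\,(u_1-u_0)\cdot(e_1+e_2+e_3-3e_4)\big]=4k^2 .
\end{equation}
From now on $u_0$ is resampled. For a fixed point $v$, exchanging $u_0$ and $u_i$ shows that the average over these two samples satisfies
\begin{equation}
\label{eq:swap}
\av{(v-u_0)\cdot e_i}=\tfrac12\av{(v-u_0)\cdot e_i-(v-u_i)\cdot e_i}=\tfrac12\av{\rho_{0i}}=A .
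\end{equation}
For $j\notin\{0,i\}$, let $\psi_i$ be the average of $(u_j-u_0)\cdot e_i$ over $u_0$ and $u_j$, with $u_i$ fixed. By \eqref{eq:swap}, $\av{\psi_i}=A$. The average of $\rho_{ij}$ over $u_j$ alone is $a_i+A$.

Now average the bracket in \eqref{eq:ward2} over the samples. The term with $e_1$ gives $4A^2$. The terms with $e_2$ and $e_3$ each give $\av{(a_1+A)\psi_1}=\av{a_1\psi_1}+A^2$. The term with $-3e_4$ gives $-6A^2$. Therefore
\begin{equation}
\label{eq:apsi}
\Ex[a_1\psi_1]=4k^2 .
\end{equation}

Finally, write
\[
\chi d=\rho_{01}-\rho_{02}-(u_1-u_0)\cdot e_2+(u_2-u_0)\cdot e_1 .
\]
Its average over $u_0$ and $u_2$ is $(a_1+A)-2A-A+\psi_1$. Exchanging $u_1$ and $u_2$ preserves $\chi$ and changes the sign of $d$. Thus, by \eqref{eq:apsi} and $\Ex a_1^2=\nu+\Ex A^2$,
\[
\Ex[\chi dh]=2\Ex[a_1\chi d]=2\Ex[a_1(a_1-2A+\psi_1)]=2(\nu-\Ex A^2+4k^2)=2\nu-2\tau .
\]
\end{IEEEproof}

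We now prove \eqref{eq:goal}. The identity $(h-0.4d)^2-3.6\,d(h-1.3d)=(h-2.2d)^2$, together with $0\le\chi\le2$, gives the pointwise bound
\[
\chi\,d\,(h-1.3d)\le(h-0.4d)^2/1.8 .
\]
By \eqref{eq:anova2} and \eqref{eq:second}, $\Ex(h-0.4d)^2=0.72\nu+2.56k$. Taking expectations and using Lem.~\ref{lem:ward},
\[
2\nu-2\tau-1.3\,(24k-4\tau)\le0.4\nu+1.43k .
\]
This reads $0.8\,(2\nu+4\tau)\le32.63k$, which implies \eqref{eq:goal} and hence \eqref{eq:quad}.

By Th.~\ref{thm:RS}, $\delta_1(2)=\sqrt{32\zeta(3)}/4=\sqrt{2\zeta(3)}$. In view of \eqref{eq:energy}, it remains to bound $\gamma$.

For the Gaussian source, $\gamma=\Ex|x|/\sqrt k=\sqrt t\,\Gamma(t+\frac12)/\Gamma(t+1)$, where $t=k/2$ and $\Gamma$ here is Euler's function. This equals $\sqrt{2/\pi}$ for $k=1$. Watson's inequality $\Gamma(t+1)/\Gamma(t+\frac12)\ge\sqrt{t+1/4}$ \cite{Wat} gives $\gamma^2\le2k/(2k+1)$ for all $k$. This proves part~1.

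For a general scalar source, write $x=q(U)$ with $q$ nondecreasing and $U$ uniform on $(0,1)$. By the Cauchy--Schwarz inequality, $\Ex|x-x'|=2\Ex[q(U)(2U-1)]\le2/\sqrt3$, so $\gamma\le\sqrt{2/3}$. Together with $\gamma\le1$ for general $k$, this proves part~2. \hfill\IEEEQED

\section{Proof of Th.~\ref{thm:conv}}
\label{app:conv}

The map $\sqrt c\,g$ satisfies (a) by \eqref{eq:additive}. It satisfies (b) with $\delta=\delta_k(L)$ by the computation in \eqref{eq:encalc}, since $\Ex|x-x'|^\alpha\le(2k\sigma^2)^{1/L}$. By \eqref{eq:limit}, only the lower bound remains.

Let $f$ be source-oblivious with constant $\delta$. Scale $f$ so that $\tE=2$, and put $Q=2/N$. Applying (b) to two-point distributions shows that $f$ is H\"older continuous. Hence $f(x)$ has moments of all orders when $x$ is the Gaussian source, which we now assume.

Consider the two observations
\[
\sqrt Q\,f(x)+w,\qquad\sqrt t\,x+z,
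\]
where $z$ is an independent standard Gaussian vector. Let $M_f(Q,t)$ and $M_x(Q,t)$ be the MMSEs of $f(x)$ and of $x$ given both. We claim that
\begin{equation}
\label{eq:mono}
Q\,[M_f(Q,0)-M_f(0,t)]\le t\,[M_x(Q,0)-M_x(0,t)] .
\end{equation}
If $f$ has finite-dimensional range, Th.~\ref{thm:immse} shows that $\frac12(M_f,M_x)$ is the gradient of a concave function of $(Q,t)$. Then \eqref{eq:mono} is the monotonicity of this gradient between $(Q,0)$ and $(0,t)$. In general, project $f$ on the first $n$ elements of an orthonormal basis and let $n\to\infty$. The projections converge in mean square and the observed $\sigma$-fields increase, so the MMSEs converge and \eqref{eq:mono} follows. The same limit shows that the mutual information between $x$ and the first observation is $I(Q)=\frac12\int_0^QM_f(s,0)\,ds$.

For $Q>1$ choose $t=Q^L-1$. Given the second observation alone, $x$ is Gaussian with variance $Q^{-L}$ per sample. By (a), $M_x(Q,0)\le kQ^{-L}=M_x(0,t)$. By (b), applied to this conditional distribution, $M_f(0,t)\le2k\delta/Q$. So \eqref{eq:mono} gives $M_f(Q,0)\le2k\delta/Q$, and therefore
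\[
I(Q)\le I(1)+k\delta\log Q .
\]
On the other hand, (a) and the Gaussian rate--distortion function give $I(Q)\ge\frac{kL}2\log Q$. Letting $Q\to\infty$ yields $\delta\ge L/2$. \hfill\IEEEQED

\end{document}
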